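# How Far Is SANVI from the Exact Posterior? A Bounded Information Loss and Its Removal by Reweighting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral-assisted network variational inference (SANVI) approximates the posterior of a generalized random dot product graph in three ways: it plugs a spectral estimate into the likelihood, it makes the vertices independent, and it makes each vertex Gaussian. We ask how much these steps lose, over the whole graph, against the posterior given by the exact likelihood. For a graph with $n$ vertices and edge density of order $\rho$, where $n\rho$ is at least a power of $n$, we show that the Kullback–Leibler divergence has exact order $1/\rho$, and we find its leading term. In dense graphs the loss is therefore bounded, although the dimension grows linearly in $n$. For the Erdős–Rényi graph with edge probability $1/2$ it converges to $(3-\log 2)/2\approx1.15$ nats. Moreover, in dense graphs, reweighting a bounded number of SANVI draws recovers the exact joint posterior in total variation, and the marginal likelihood in relative error, to any fixed accuracy. Polynomially many draws suffice when $\rho\log n\to\infty$, and they do not suffice for sampling when $\rho\log n\to0$.

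## 1 Introduction

Latent position models describe a network by attaching an unobserved vector to each vertex. In the generalized random dot product graph (GRDPG) of Rubin-Delanchy et al. (2022), an edge probability is a possibly indefinite inner product of two such vectors. The model contains the stochastic block model and its degree-corrected and mixed membership versions, and it is usually fitted by the adjacency spectral embedding (ASE).

The likelihood carries information that the ASE misses. Xie and Xu (2020) proved that the exact posterior of a random dot product graph contracts at the minimax rate, and Xie and Xu (2023) improved the ASE by one Newton step. Wu and Xie (2022) noted that the asymptotic shape of the exact posterior was unknown, and replaced the likelihood by a surrogate that separates over vertices. Wu and Xie (2025) extended the surrogate to all of Euclidean space and fitted a Gaussian to each vertex, which is the method called SANVI. For dense graphs, they proved that each fitted Gaussian is close to the *surrogate* posterior of *that vertex*. Lee and Xie (2026) gave vertexwise limit theorems for a related estimator with covariates.

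These results leave open whether a draw from SANVI resembles a draw from the exact posterior of the whole graph. General theory does not settle the question. Gaussian variational inference (Katsevich and Rigollet, 2024) and high-order Laplace expansions (Katsevich and Katsevich, 2026) are justified when the dimension is small compared with the parameter that controls the standardized derivatives. Here that parameter is the average degree, which is at most the dimension. Lacker et al. (2024) bound the error of the best product approximation to a strongly log-concave measure by its squared mixed derivatives. Their bound suggests the right order, but our posterior is not log-concave and SANVI is not its best product approximation. For the mixed membership block model, which also has edge-level latent variables, Zhong et al. (2025) obtain a divergence bound of order $n\log n$ when the number of groups is fixed. On the sampling side, Li and Smith (2026) reduce the cost of each Markov chain sweep for latent position models, without bounding the number of sweeps.

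In this paper we compute the Kullback–Leibler (KL) divergence from SANVI to the exact joint posterior, up to a factor $1+o_{\mathbb P}(1)$. It has three parts, which come from the location of the means, the neglected dependence, and the neglected skewness. All three stay bounded in dense graphs. We then show that importance resampling removes the error with a bounded number of likelihood evaluations, and we locate the sparsity at which polynomially many evaluations stop being enough. To our knowledge, this is the first determination of the joint error of a surrogate likelihood method for this model. The proof also gives rowwise contraction of the exact posterior, with a prior supported on the entire parameter space.

Section 2 defines the two distributions. Section 3 presents the reweighting algorithm and the main results, Section 4 works out the Erdős–Rényi case, and Section 5 discusses limitations. The proofs are in the appendices.

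*Notations:* We write $|\cdot|$ for the Euclidean norm of a vector or the size of a set. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The largest Euclidean row norm is $\|\cdot\|_{2\to\infty}$, and the largest absolute row sum is $\|\cdot\|_\infty$. The rows of $X$ are $x_1^T,\dots,x_n^T$, and similarly for other matrices. Positive constants $c,C$ depend only on the constants in Assumption 1 and may change from line to line. "With high probability" (w.h.p.) means with probability tending to one.

## 2 The exact posterior and its spectral-assisted approximation

### 2.1 Background on generalized random dot product graphs

Let $d=p+q$ and $J=\operatorname{diag}(I_p,-I_q)$, and let $\rho=\rho_n\in(0,1]$. For $X\in\mathbb R^{n\times d}$ put $P(X)=\rho XJX^T$.

**Definition 2.1** (GRDPG). A symmetric matrix $A$ is a GRDPG with latent positions $X$ if the entries $A_{ij}\sim\mathrm{Bernoulli}\{P(X)_{ij}\}$, $i\le j$, are independent.

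Our latent positions are those of Wu and Xie (2025) divided by $\rho^{1/2}$. This only fixes units, and the procedures below can be run without knowing $\rho$.

Let $\mathcal P$ be the set of matrices $P(X)$ with $X$ of rank $d$ and all entries in $(0,1)$. The exact log-likelihood is
$$\ell(P)=\sum_{i\le j}\{A_{ij}\log P_{ij}+(1-A_{ij})\log(1-P_{ij})\},\qquad P\in\mathcal P,$$
with $\ell=-\infty$ elsewhere. We also write $\ell(X)$ for $\ell\{P(X)\}$.

A matrix $P\in\mathcal P$ determines its factor $X$ up to $X\mapsto Xg$, where $g$ lies in $\mathbb G=\{g:gJg^T=J\}$. This group is unimodular, preserves Lebesgue measure, and acts freely and properly on matrices of rank $d$. Its Lie algebra is $\mathfrak g=\{B:BJ+JB^T=0\}$. Let $dg$ be the Haar measure with density one at $B=0$ in the coordinates $g=e^B$. By the quotient integral formula, there is a unique measure $\pi$ such that
$$\int\phi(X)\,dX=\int\!\!\int_{\mathbb G}\phi(X_Pg)\,dg\,\pi(dP)\qquad\text{for all measurable }\phi\ge0,\tag{2.1}$$
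where $X_P$ is any factor of $P$. Thus $\pi$ is the flat prior on latent positions with the volume of the group divided out. The flat prior is the one used in the experiments of Wu and Xie (2025).

**Definition 2.2** (Exact posterior). The marginal likelihood is $Z=\int_{\mathcal P}e^{\ell}\,d\pi$, and the exact posterior is $\Pi(dP)=Z^{-1}e^{\ell(P)}\pi(dP)$.

### 2.2 The SANVI distribution

Let the diagonal matrix $S_A$ hold the $d$ eigenvalues of $A$ of largest modulus, in decreasing order, and let $U_A$ hold their eigenvectors. The ASE is $\breve X=\rho^{-1/2}U_A|S_A|^{1/2}$. Let $\psi$ equal $\log$ on $[\tau,1]$, continued on each side by its second-order Taylor polynomial. The extended surrogate log-likelihood of vertex $i$ is
$$\hat\ell_i(x)=\sum_{j=1}^n\{A_{ij}\psi(\rho x^T\tilde x_j)+(1-A_{ij})\psi(1-\rho x^T\tilde x_j)\},\qquad \tilde x_j=\operatorname{sgn}(S_A)\breve x_j .$$

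SANVI selects the Gaussian $N(\mu_i,L_i^2)$, with $L_i$ symmetric positive definite, that minimizes the KL divergence to the density proportional to $e^{\hat\ell_i}$. Let $\varphi(X)$ be the product of these $n$ Gaussian densities, and let $\mu$ be the matrix of means. We identify $X$ with its standardized coordinates
$$z=z(X)=\big(L_i^{-1}(x_i-\mu_i)\big)_{i\le n}\in\mathbb R^{nd},$$
in which SANVI is the standard Gaussian measure $\gamma$.

A Gaussian gives positive mass to invalid edge probabilities, which would make the divergence infinite for a trivial reason. We therefore condition on
$$\mathcal B_0=\{\max_i|z_i|\le\log n\}.$$
This keeps the vertices independent and removes mass at most $e^{-c\log^2n}$. Write $\gamma_0=\gamma(\cdot\mid\mathcal B_0)$, and let $Q$ be the law of $P(X)$ under $\gamma_0$. Both $Q$ and $\Pi$ are laws of the identifiable parameter $P$, so comparing them involves no choice of alignment.

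## 3 From SANVI to the exact posterior

### 3.1 Computation algorithm

The ordinary importance weight $e^\ell/\varphi$ is unsuitable, because $\ell$ is constant along the orbits of $\mathbb G$ while $\varphi$ is not. We correct this with a Gaussian gauge-fixing factor, in the spirit of Faddeev and Popov (1967). Define $\Phi:\mathfrak g\to\mathbb R^{nd}$ by $\Phi B=(L_i^{-1}B^T\mu_i)_{i\le n}$, and let $\Gamma$ be the orthogonal projection onto its range. Put
$$\kappa=\int_{\mathfrak g}e^{-|\Phi B|^2/2}dB,\qquad \chi(X)=\frac{e^{-|\Gamma z|^2/2}}{\kappa},\qquad W(X)=\frac{e^{\ell(X)}\chi(X)}{\varphi(X)} .$$
For $d=1$ we have $\Gamma=0$ and $\kappa=1$. The algorithm is sampling-importance resampling (Rubin, 1987) with these weights.

**Algorithm 1** (Reweighted SANVI).

1. Fit SANVI and compute $\Phi$.
2. Draw $X^{(1)},\dots,X^{(M)}$ independently from $\gamma_0$.
3. Select an index $k$ with probability proportional to $W(X^{(k)})$.
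4. Return $P(X^{(k)})$ and $\hat Z_M=M^{-1}\sum_{l=1}^MW(X^{(l)})$.

Each weight needs one evaluation of the likelihood, at cost $O(n^2)$. Let $Q_M$ be the law of the returned matrix given $A$.

### 3.2 Theoretical properties

**Assumption 1.** For constants $\delta\in(0,1/2)$ and $\lambda,\alpha\in(0,1]$, the following hold.

- (a) The integers $p\ge1$ and $q\ge0$ are fixed.
- (b) $|x_{0i}|\le1$ and $x_{0i}^TJx_{0j}\in[\delta,1-\delta]$ for all $i,j$.
- (c) $\Delta:=X_0^TX_0/n\succeq\lambda I_d$.
- (d) $D:=n\rho\ge n^\alpha$.
- (e) $n^{-1/\alpha}\le\tau\le\delta\rho/2$.
- (f) $A$ is a GRDPG with latent positions $X_0$.

The posterior theorems of Wu and Xie (2025) require $\rho=1$ and $\tau\asymp1$. Assumption 1 allows any polynomially growing degree, and it covers the choice $\tau\asymp1/n$ of their experiments.

To state the result, write $P_0=P(X_0)=(p_{ij})$ and set
$$w_{ij}=\frac{\rho}{p_{ij}(1-p_{ij})},\qquad G_i=\frac1n\sum_jw_{ij}Jx_{0j}x_{0j}^TJ,\qquad u_{ij}=G_i^{-1/2}Jx_{0j},$$
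$$\Xi_{ij}=G_i^{-1/2}JG_j^{-1/2}-w_{ij}(1-2p_{ij})u_{ij}u_{ji}^T,\qquad T_i=\frac1n\sum_jw_{ij}^2(1-2p_{ij})u_{ij}^{\otimes3}.$$
Let $K$ be the $nd\times nd$ matrix with blocks $K_{ij}=w_{ij}u_{ij}u_{ji}^T/n$. Let $\Gamma_0$ be the orthogonal projection onto the kernel of $I+K$, and put $K_0=K+\Gamma_0$. These objects are all deterministic.

Let $\ell_k$ be the $k$th derivative tensor of $\ell$ with respect to $z$ at $z=0$. Define the statistics
$$b=\ell_1+\frac12\sum_{k=1}^{nd}\ell_3[\,\cdot\,,e_k,e_k],\qquad \mathcal H=\Gamma-\ell_2,$$
where $(e_k)$ is the standard basis. Finally, let $\mathcal V_n=\mathcal V^{\rm mean}+\mathcal V^{\rm dep}+\mathcal V^{\rm skew}$, where
$$\mathcal V^{\rm mean}=\frac12b^T\mathcal H^{-1}b,\qquad \mathcal V^{\rm skew}=\frac1{3\rho n}\sum_i\|T_i\|_F^2,$$
$$\mathcal V^{\rm dep}=\frac12\{\operatorname{tr}K_0-\log\det(I+K_0)\}+\frac1{4\rho n^2}\sum_{i,j}w_{ij}\|\Xi_{ij}\|_F^2 .$$

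**Theorem 3.1.** *Under Assumption 1, $\mathcal H$ is positive definite w.h.p., and*
$$\mathrm{KL}(Q\,\|\,\Pi)=\mathcal V_n+o_{\mathbb P}(1/\rho).$$
*Moreover, $\mathcal V^{\rm mean}=O_{\mathbb P}(1/\rho)$ and $c/\rho\le\mathcal V^{\rm dep}+\mathcal V^{\rm skew}\le C/\rho$. In particular, if $\rho$ is bounded away from zero, then the divergence is bounded in probability and bounded away from zero.*

Only $\mathcal V^{\rm mean}$ depends on the spectral plug-in. The error in each row of the ASE is as large as a posterior standard deviation, so a rowwise bound would give a loss of order $n$. The loss is smaller by a factor $n\rho$ because these errors average out over the neighbors of a vertex.

The determinant in $\mathcal V^{\rm dep}$ measures dependence along smooth functions of the latent positions. The matrix $K_0$ has eigenvalue $1$ with multiplicity at least $d(d+1)/2$. In those directions, the curvature of the exact log-likelihood is asymptotically twice the precision of SANVI. The second part of $\mathcal V^{\rm dep}$ comes from the randomness of individual edges. It is analogous to the correction of Thouless et al. (1977) for spin glasses. Constant-order corrections to Laplace's method in crossed designs were studied by Shun and McCullagh (1995).

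The next theorem shows that $\mathcal V_n$ also governs the cost of removing the error. The general link between KL divergence and the sample size of importance sampling is due to Chatterjee and Diaconis (2018).

**Theorem 3.2.** *Suppose Assumption 1 holds.*

*(a) W.h.p., for all $M\ge1$,*
$$\|Q_M-\Pi\|_{\rm TV}+\mathbb E\big(|\hat Z_M/Z-1|\ \big|\ A\big)\le Ce^{C\mathcal V_n}M^{-c}+o_{\mathbb P}(1),$$
*where the last term does not depend on $M$.*

*(b) There is a constant $c_0>0$ with the following property. Suppose $\rho\to0$ and $M\le\min(e^{c_0/\rho},n^a)$ for some fixed $a$. Then for any rule that returns one of $M$ draws from $Q$, the total variation distance between the law of its output and $\Pi$ tends to one in probability.*

Suppose the graph is dense and $\eta>0$. By (a), there is an $M$ that does not depend on $n$ such that, for large $n$, both errors are below $\eta$ with probability at least $1-\eta$. If $\rho\log n\to\infty$, some $M=n^{o(1)}$ makes both errors vanish. If $\rho\log n\to0$, part (b) rules out every polynomial $M$.

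Even when reweighting fails, SANVI describes the exact posterior well in Euclidean distance.

**Corollary 3.3.** *Under Assumption 1, a SANVI draw $X$ can be coupled with a matrix $X'$ such that $P(X')\sim\Pi$ given $A$ and $\|X-X'\|_F^2=O_{\mathbb P}(n/D^2)$.*

For comparison, $\|X-\mu\|_F^2$ has order $n/D$.

## 4 An Erdős–Rényi example

In the simplest model every term has a closed-form limit.

**Theorem 4.1.** *Suppose Assumption 1 holds with $d=1$, $\rho=1$ and $x_{0i}=\sqrt{p_0}$ for a fixed $p_0\in(0,1)$. Then*
$$\mathcal V^{\rm mean}\xrightarrow{\mathbb P}\frac{1+p_0}{4p_0},\qquad \mathcal V^{\rm dep}=\frac{1-\log2}2+\frac{p_0}{4(1-p_0)},\qquad \mathcal V^{\rm skew}=\frac{(1-2p_0)^2}{3p_0(1-p_0)},$$
*and hence*
$$\mathrm{KL}(Q\,\|\,\Pi)\xrightarrow{\mathbb P}\frac7{12p_0(1-p_0)}-\frac56-\frac{\log2}2 .$$

The limit is smallest at $p_0=1/2$, where it equals $(3-\log2)/2$. As $p_0$ decreases to zero, the means account for $3/7$ of the limit and skewness for $4/7$. The cost of independence stays bounded in that regime.

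## 5 Discussion

SANVI was designed to avoid the exact likelihood. Our results show that in dense graphs it also makes that likelihood tractable. A bounded number of further evaluations gives a joint posterior draw and the marginal likelihood to any fixed accuracy, with no Markov chain.

The results have limits. They concern the flat prior, a known dimension and signature, and the exact minimizer of the variational objective. The constants in Theorem 3.2 are not optimized, and we make no claim about the number of draws needed at a particular $n$. The polynomial degree condition is used in several rowwise bounds, and we do not know whether Theorem 3.1 holds for polylogarithmic degrees. Theorem 3.2(b) restricts only methods that select among SANVI draws.

## Appendix A. Preliminary Results

Assumption 1 is in force throughout. Put
$$\theta=(\log n/D)^{1/2},\qquad\epsilon=1/\log n,\qquad E=A-P_0,\qquad a_{ij}=A_{ij}+\rho .$$
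Then $\theta=o(\epsilon^k)$ for every fixed $k$. Also $1\le w_{ij}\le C$ and $cI\preceq G_i\preceq CI$. Bounds that involve $A$ and are written with $C$, $O(\cdot)$ or $o(\cdot)$ hold w.h.p., uniformly in the vertex indices.

For any deterministic bounded array $(c_{ij})$,
$$\sum_ja_{ij}\le CD,\quad\Big|\sum_jE_{ij}c_{ij}\Big|\le CD\theta,\quad\mathbb E\Big|\sum_jE_{ij}c_{ij}\Big|^4\le CD^2,\quad\|(E_{ij}c_{ij})\|\le C\sqrt D.\tag{A.1}$$
The first two bounds follow from Bernstein's inequality, and the third from expanding the power. For the last, consider a matrix with independent, centered, bounded entries whose variances sum to at most $\sigma^2$ in each row and column. Its norm is $O(\sigma+\sqrt{\log n})$ w.h.p. (Bandeira and van Handel, 2016). Apply this to the two triangular parts. The first bound in (A.1) also shows that the symmetric matrix $(a_{ij})$ has norm at most $CD$ on $\ell^2$ and on $\ell^4$.

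Let
$$F_{ij}(x,y)=A_{ij}\log(\rho x^TJy)+(1-A_{ij})\log(1-\rho x^TJy),$$
so that $\ell(X)=\sum_{i\le j}F_{ij}(x_i,x_j)$. If $x$ and $y$ are within $\delta/8$ of $x_{0i}$ and $x_{0j}$, then $x^TJy\in[\delta/2,1-\delta/2]$. On this set, each derivative of $F_{ij}$ of fixed positive order has the form $A_{ij}f_1+\rho f_2$, with $f_1,f_2$ deterministic and bounded. In particular it is $O(a_{ij})$. At $(x_{0i},x_{0j})$, differentiation gives
$$\begin{gathered}\partial_1F_{ij}=w_{ij}E_{ij}Jx_{0j},\qquad\sum_j\mathbb E\partial_1^2F_{ij}=-DG_i,\qquad\mathbb E\partial_1^3F_{ij}=2\rho w_{ij}^2(1-2p_{ij})(Jx_{0j})^{\otimes3},\\ \partial_1\partial_2^TF_{ij}=-\rho w_{ij}Jx_{0j}x_{0i}^TJ+w_{ij}E_{ij}\{J-w_{ij}(1-2p_{ij})Jx_{0j}x_{0i}^TJ\}.\end{gathered}\tag{A.2}$$
Write $s_i=\sum_jw_{ij}E_{ij}Jx_{0j}$. If $|x-x_{0i}|\le\delta/8$ and $\max_j|y_j-x_{0j}|\le\epsilon$, then (A.1) gives
$$-\sum_j\partial_1^2F_{ij}(x,y_j)\succeq\sum_jA_{ij}Jy_jy_j^TJ\succeq cDI.\tag{A.3}$$
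By the implicit function theorem, every symmetric matrix $S$ near $J$ can be written as
$$S=RJR^T\quad\text{with}\quad\|R-I\|\le C\|S-J\|.\tag{A.4}$$

We use two properties of a random matrix $H\in\mathbb R^{n\times d}$.

- **(R1)** $\|H\|_{2\to\infty}\le C\theta$ and $\sum_i|h_i|^4=O_{\mathbb P}(n/D^2)$.
- **(R2)** $\sum_i|\rho\sum_jc_{ij}h_j|^2=O_{\mathbb P}(n)$ for every deterministic bounded array $(c_{ij})$.

Property (R1) implies $\|H\|_F^2=O_{\mathbb P}(n/D)$. Property (R2) holds whenever
$$h_j=D^{-1}\Theta\sum_kE_{jk}v_{jk}+r_j,\qquad\|\Theta\|=O_{\mathbb P}(1),\quad\sum_j|r_j|^2=O_{\mathbb P}(n/D^2),\tag{A.5}$$
with deterministic bounded vectors $v_{jk}$. Indeed, $n^{-1}\sum_{j,k}c_{ij}E_{jk}v_{jk}$ has bounded second moment, and $\|(\rho c_{ij})\|\le CD$.

**Lemma A.1** (Averaging over neighbors). *Let $\phi_{ij}$ be a fixed partial derivative of $F_{ij}$ of order one or two. Suppose $H$ satisfies (R1), and $H'$ satisfies (R1) and (R2). Then*
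$$\sum_j\phi_{ij}(x_{0i}+h_i,x_{0j}+h'_j)=\sum_j\phi_{ij}+\sum_j(\mathbb E\partial_1\phi_{ij})^Th_i+r_i,\qquad\sum_ir_i^2=O_{\mathbb P}(n),$$
*where the functions on the right are evaluated at $(x_{0i},x_{0j})$.*

*Proof.* By Taylor's theorem, $r_i$ is a sum of four terms. We bound the sum of squares of each.

The first is $\xi_i^Th_i$, with $\xi_i=\sum_j(\partial_1\phi_{ij}-\mathbb E\partial_1\phi_{ij})$. It contributes at most $(\sum|\xi_i|^4\sum|h_i|^4)^{1/2}=O_{\mathbb P}(n)$.

The second is $\sum_j(\mathbb E\partial_2\phi_{ij})^Th'_j$, which is controlled by (R2).

The third is $\sum_j(\partial_2\phi_{ij}-\mathbb E\partial_2\phi_{ij})^Th_j'$. By the spectral bound in (A.1), it contributes at most $CD\|H'\|_F^2=O_{\mathbb P}(n)$.

The fourth is at most $C\sum_ja_{ij}(|h_i|^2+|h_j'|^2)$ in modulus. It contributes at most $CD^2\sum_i(|h_i|^4+|h'_i|^4)=O_{\mathbb P}(n)$. ∎

**Lemma A.2** (The spectral embedding). *W.h.p. $\operatorname{sgn}(S_A)=J$. There is a random $g_n\in\mathbb G$ such that $\breve Xg_n^{-1}-X_0$ satisfies (R1) and (R2).*

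*Proof.* We use a Neumann series, as in Cape et al. (2019). The nonzero eigenvalues of $P_0$ have signature $(p,q)$ and moduli in $[\lambda D,D]$. Weyl's inequality gives the claim about signs, together with $\|S_A^{-1}\|\le C/D$ and $\|\breve X\|\le C\sqrt n$.

Let $\Theta=\rho JX_0^T\breve XS_A^{-1}$, so that $\|\Theta\|\le C$. The identity $A\breve X=\breve XS_A$ reads $\breve X=X_0\Theta+E\breve XS_A^{-1}$. Hence
$$\breve X=\sum_{k\ge0}E^kX_0\Theta S_A^{-k}.$$
The $k$th term has Frobenius norm at most $C\sqrt n(C/\sqrt D)^k$. For $k\ge1$, its two-to-infinity norm is at most $C^k\theta$, because $\|E\|_\infty\le CD$ and $\|EX_0\|_{2\to\infty}\le CD\theta$. Use the second bound for $k\le2/\alpha$ and the first for larger $k$. This gives $\|\breve X-X_0\Theta\|_{2\to\infty}\le C\theta$. The terms with $k\ge2$ have total Frobenius norm at most $C\sqrt n/D$.

Next, $\rho\breve X^TA\breve X=S_AJS_A$ and $\rho\breve X^TP_0\breve X=S_A\Theta^TJ\Theta S_A$. Therefore
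$$J-\Theta^TJ\Theta=\rho S_A^{-1}\breve X^TE\breve XS_A^{-1}.$$
We have $\|X_0^TEX_0\|=O_{\mathbb P}(n)$ and $\|\breve X-X_0\Theta\|_F\le C\sqrt{n/D}$. Hence $\|\breve X^TE\breve X\|=O_{\mathbb P}(n)$, and the last display is $O_{\mathbb P}(1/D)$. By (A.4), $\Theta=g_n+O_{\mathbb P}(1/D)$ for some $g_n\in\mathbb G$ with $\|g_n^{-1}\|=\|g_n\|\le C$.

Thus $\breve Xg_n^{-1}-X_0$ has the form (A.5), and both terms in (A.5) are $O(\theta)$. For the fourth powers, use (A.1) for the linear term and $\sum|r_j|^4\le C\theta^2\sum|r_j|^2$ for the remainder. ∎

Replacing $\breve X$ by $\breve Xg_n^{-1}$ replaces each SANVI draw $X$ by $Xg_n^{-1}$ and transforms each $z_i$ orthogonally. It leaves $Q$, $Q_M$, $\hat Z_M$ and $\mathcal V_n$ unchanged. We may therefore assume $g_n=I$. Then $\hat\ell_i(x)=\sum_jF_{ij}(x,\breve x_j)$ whenever $|x-x_{0i}|\le\delta/8$.

**Lemma A.3** (The variational parameters). *Let $\hat x_i$ maximize $\hat\ell_i$, and let $\Omega_i=-\nabla^2\hat\ell_i(\hat x_i)$. Then $\hat X-X_0$ and $\mu-X_0$ satisfy (R1) and (R2), and*
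$$\mu_i=\hat x_i+O(1/D),\qquad L_i^{-2}=\Omega_i+O(1)=D\{G_i+O(\theta)\}.$$
*If $d=1$, then $\mu_i-\hat x_i=\hat\ell_i'''(\hat x_i)/(2\Omega_i^2)+O(D^{-3/2})$.*

*Proof.* The function $\hat\ell_i$ is concave, and its gradient at $x_{0i}$ is $O(D\theta)$. By (A.3),
$$|\hat x_i-x_{0i}|\le\frac CD|\nabla\hat\ell_i(x_{0i})|\le\frac CD\Big(|s_i|+\sum_ja_{ij}|\breve x_j-x_{0j}|\Big).$$
This proves (R1). Lemma A.1 now gives $0=s_i-DG_i(\hat x_i-x_{0i})+r_i$, so (A.5) and hence (R2) hold. Also $\Omega_i=D\{G_i+O(\theta)\}$ by (A.1).

Put $U(y)=-\hat\ell_i(\hat x_i+\Omega_i^{-1/2}y)$. This function is convex, with $\nabla U(0)=0$ and $\nabla^2U(0)=I$. On $|y|\le c\sqrt D$, its third and fourth derivatives are $O(D^{-1/2})$ and $O(D^{-1})$. Elsewhere $\|\nabla^2U\|\le n^C$, since $|\psi''|\le\tau^{-2}$. The outer region therefore contributes $O(e^{-cD})$ to the Gaussian expectations below.

In these coordinates, SANVI minimizes the convex function $\mathbb EU(m+L\zeta)-\log\det L$ over $m\in\mathbb R^d$ and symmetric $L\succ0$, where $\zeta\sim N(0,I_d)$. Its gradient at $(0,I)$ is $O(D^{-1/2})$, and its Hessian is at least $I/2$ on a fixed neighborhood of that point. The minimizer is thus unique and within $O(D^{-1/2})$ of $(0,I)$. Its stationarity equations are
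$$\mathbb E\nabla U(m+L\zeta)=0,\qquad L^{-2}=\mathbb E\nabla^2U(m+L\zeta).$$
Taylor expansion gives $m=-\frac12\sum_k\nabla^3U(0)[\cdot,e_k,e_k]+O(1/D)$ and $L^{-2}=I+O(1/D)$. Changing coordinates back proves the expansions. A rowwise shift of size $O(1/D)$ preserves (R1) and (R2). ∎

Let $\Phi_0B=(\sqrt D\,G_i^{1/2}B^Tx_{0i})_{i\le n}$. In an orthonormal basis of $\mathfrak g$, the entries of $\Phi_0$ are $O(\sqrt D)$ and those of $\Phi-\Phi_0$ are $O(\theta\sqrt D)$. All singular values of both maps have order $\sqrt{nD}$.

**Lemma A.4** (The mean interaction). *The kernel of $I+K$ is the range of $\Phi_0$. Moreover, $cI\preceq I+K_0\preceq2I$, the entries of $K_0$ are $O(1/n)$, and $\|K_0\|_*\le C$. The eigenvalue $1$ of $K_0$ has multiplicity at least $d(d+1)/2$.*

*Proof.* Given $z$, put $h_i=G_i^{-1/2}z_i$ and $Y=HJX_0^T$. Then
$$|z|^2=\frac1n\sum_{i,j}w_{ij}Y_{ij}^2,\qquad z^T(I\pm K)z=\frac1{2n}\sum_{i,j}w_{ij}(Y_{ij}\pm Y_{ji})^2 .$$
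In particular $-I\preceq K\preceq I$. Write $H=X_0B+X_0S+H_\perp$, with $B\in\mathfrak g$, $SJ$ symmetric and $X_0^TH_\perp=0$. By orthogonality,
$$\|Y+Y^T\|_F^2=4\|X_0SJX_0^T\|_F^2+2\|H_\perp JX_0^T\|_F^2\ge cn\|H-X_0B\|_F^2 .$$
This identifies the kernel and gives $I+K\succeq c(I-\Gamma_0)$. If $H=X_0S$, then $Y$ is symmetric and $Kz=z$. The entry bound follows from the formulas for $K$ and $\Phi_0$.

Up to bounded block-diagonal factors, $K$ has blocks $k(x_{0i},x_{0j})/n$, where $k(x,y)=Jyx^TJ/\{t(1-\rho t)\}$ and $t=x^TJy$. Multiply $k$ by smooth cutoffs that equal one when $t\in[\delta,1-\delta]$ and $|x|,|y|\le1$, and then extend it periodically from $[-2,2]^{2d}$. Its derivatives are bounded uniformly in $\rho$, so its Fourier coefficients are uniformly absolutely summable. Each Fourier mode contributes a matrix whose nuclear norm is at most $C$ times the norm of its coefficient. Hence $\|K\|_*\le C$, and $\Gamma_0$ has bounded rank. ∎

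**Lemma A.5** (Derivatives of the exact log-likelihood). *Let $N=\mathcal H-I-K_0$. Then*

- *(a) $\|\ell_1\|_\infty\le C\sqrt{\log n}$ and $|b|^2=O_{\mathbb P}(1/\rho)$;*
- *(b) $\|N\|\le C\theta$, $\|N\|_\infty\le C$, and $\|N\|_F^2=(\rho n^2)^{-1}\sum_{i,j}w_{ij}\|\Xi_{ij}\|_F^2+o_{\mathbb P}(1/\rho)$;*
- *(c) $\|\ell_3\|_F^2/12=\mathcal V^{\rm skew}+o_{\mathbb P}(1/\rho)$;*
- *(d) $\mathcal H\succeq cI$ and $\|\mathcal H^{-1}\|_\infty\le C$.*

*Proof.* For $k=1,2$, we have $\nabla_{x_i}^k\ell(\mu)=\sum_j\partial_1^kF_{ij}(\mu_i,\mu_j)+O(1)$, where the error comes from the loop at $i$. Apply Lemma A.1 at $(\mu_i,\mu_j)$ and at $(\hat x_i,\breve x_j)$, and subtract. Since $\mu_i-\hat x_i=O(1/D)$,
$$\sum_i\|\nabla^k_{x_i}\ell(\mu)-\nabla^k\hat\ell_i(\hat x_i)\|_F^2=O_{\mathbb P}(n),\qquad k=1,2.\tag{A.6}$$
By the mean value theorem, each difference in (A.6) is also $O(D\theta)$.

(a) Take $k=1$, and use $\nabla\hat\ell_i(\hat x_i)=0$ and $L_i=O(D^{-1/2})$. This gives the first bound and $|\ell_1|^2=O_{\mathbb P}(n/D)$. Each entry of $b-\ell_1$ is $O(D^{-3/2}\sum_ja_{ij})=O(D^{-1/2})$.

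(b) Take $k=2$ and use Lemma A.3. The diagonal blocks of $N$ are $O(\theta)$, and their squared norms sum to $O_{\mathbb P}(n/D^2)$. The entries of $\Gamma-\Gamma_0$ are $O(\theta/n)$. For $i\ne j$, (A.2) therefore gives
$$N_{ij}=-D^{-1}w_{ij}E_{ij}\Xi_{ij}+O(\theta a_{ij}/D).$$
The first two claims follow from (A.1). For the third, the error terms have total squared norm $O(\theta^2/\rho)$. In the main term, substitute $E_{ij}^2=p_{ij}(1-p_{ij})+(1-2p_{ij})E_{ij}$ and use (A.1).

(c) By (A.1) and (A.2), the $(i,i,i)$ block of $\ell_3$ is $2D^{-1/2}\{T_i+O(\theta)\}$. Every other nonzero block involves two vertices and is $O(a_{ij}D^{-3/2})$. The squared norms of those blocks sum to $O(n/D^2)$.

(d) The first claim follows from (b) and Lemma A.4. We have $\|N^k\|_\infty\le\min\{C^k,\sqrt{nd}\,(C\theta)^k\}$, and $\theta$ is polynomially small. Hence $\|(I+N)^{-1}\|_\infty\le C$. If $\mathcal Hz=y$, then $z=(I+N)^{-1}(y-K_0z)$. Finally, $\|K_0z\|_\infty\le C|z|/\sqrt n\le C|y|/\sqrt n\le C\|y\|_\infty$. ∎

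The next lemma controls the part of $\mathcal P$ where the likelihood is irregular. A misplaced vertex can make the true position of another vertex infeasible, so vertices cannot be corrected one at a time. We move all misplaced vertices together, as in a Peierls argument.

**Lemma A.6** (Rowwise posterior contraction). *We have $\pi(\mathcal P)\le e^{Cn\log n}$. With posterior probability $1-o(1)$, the matrix $P$ has a factor $X$ with $\|X-X_0\|_{2\to\infty}\le\epsilon^3$.*

*Proof. Step 1: Hellinger contraction.* Each $P\in\mathcal P$ has a factor with $\|X\|_F^2=\|P\|_*/\rho\le dn^2$. Apply (2.1) to the indicator of the Frobenius ball of radius $2\sqrt d\,n$. This gives the bound on $\pi(\mathcal P)$.

Let $\mathcal U=\{X:\|X-X_0\|_{2\to\infty}\le\epsilon\}$. If $X$ and $Xg$ both lie in $\mathcal U$, then $\|g-I\|\le C\epsilon$. Hence
$$CZ\ge\int_{\mathcal U}e^\ell\,dX\ge e^{\ell(P_0)-Cn\log n},\tag{A.7}$$
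where the second inequality comes from restricting each row to distance $1/n$ from the truth.

We now use the bracketing argument of Wong and Shen (1995). Put $\mathsf h^2(P)=\sum_{i\le j}(\sqrt{P_{ij}}-\sqrt{p_{ij}})^2$. Discretizing the factors gives an entrywise $n^{-6}$-net in $\mathcal P$ of size $e^{Cn\log n}$. For a net point $P'$, add $n^{-6}$ to each Bernoulli mass. The resulting product dominates the likelihood of every $P$ within $n^{-6}$ of $P'$. The square root of its ratio to the true likelihood has expectation at most $Ce^{-\mathsf h^2(P')/2}$. Also $|\mathsf h^2(P)-\mathsf h^2(P')|\le1$. Markov's inequality and a union bound give
$$\ell(P)-\ell(P_0)\le-\mathsf h^2(P)+Cn\log n\qquad\text{for all }P\in\mathcal P.$$
With (A.7), this shows that $\mathsf h^2\le Cn\log n$ outside a set of posterior mass $e^{-n}$. For such $P$, the Cauchy–Schwarz inequality gives
$$\sum_{i,j}|P_{ij}-p_{ij}|\le2\mathsf h(\mathsf h+2n\sqrt\rho)\le Cn^2\rho\theta.\tag{A.8}$$

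*Step 2: a factor that is accurate on average.* Assume (A.8). At least $(1-\lambda/2)n$ columns $j$ satisfy $\sum_i|P_{ij}-p_{ij}|\le CD\theta$. Over these columns, $\sum_jx_{0j}x_{0j}^T\succeq n\lambda I/2$. By the Cauchy–Binet formula, they contain a set $\mathcal I$ of size $d$ with $\|X_{0,\mathcal I}^{-1}\|\le C$.

Put $Y=\rho^{-1}P_{\cdot\mathcal I}(JX_{0,\mathcal I}^T)^{-1}$. Then $\sum_i|y_i-x_{0i}|\le Cn\theta$, so $X_0^TY/n=\Delta+O(\theta)$ is invertible. Thus $Y$ spans the column space of $P$, and $P=\rho YSY^T$ for a symmetric $S$. By (A.8),
$$X_0^TPX_0/(\rho n^2)=\Delta J\Delta+O(\theta).$$
It follows that $S=J+O(\theta)$. By (A.4), $P$ has a factor $X=YR$ with $\sum_i|x_i-x_{0i}|\le Cn\theta$.

For a large constant $C_1$, define
$$\mathcal U_1=\Big\{X:\ P(X)\in\mathcal P,\ \ \sum_i|x_i-x_{0i}|\le C_1n\theta,\ \ \|X-X_0\|_{2\to\infty}>\epsilon^3\Big\}.$$
If $P$ satisfies (A.8) but has no factor as in the lemma, then $Xg\in\mathcal U_1$ whenever $\|g-I\|\le1/n$. These $g$ have Haar measure at least $cn^{-d^2}$. By (2.1) and (A.7), it remains to prove that
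$$\int_{\mathcal U_1}e^\ell\,dX=o(n^{-d^2})\int_{\mathcal U}e^\ell\,dX.\tag{A.9}$$

*Step 3: moving the misplaced rows.* For $X\in\mathcal U_1$, let $S_k=\{i:|x_i-x_{0i}|>\epsilon^{3+k}\}$ for $k\ge0$. These sets are nonempty and increasing. Since $D\ge n^\alpha$, some $k\le4/\alpha$ satisfies $|S_{k+1}|\le D^{1/4}|S_k|$. Write $S=S_k$, $T=S_{k+1}$ and $t=\epsilon^{3+k}$. Note that $|T|\le Cn\theta/(\epsilon t)$. With $m_i=\sum_{j\in T}a_{ij}$, we obtain
$$\sum_{i\in S}m_i\le|T|(2\rho|T|+\|E\|)\le C|S|D^{3/4}\sqrt{\log n}/(\epsilon t).\tag{A.10}$$

Let $X'$ agree with $X$ outside $S$ and satisfy $|x'_i-x_{0i}|\le1/n$ for $i\in S$. Then $X'\in\mathcal U$. We bound $\ell(X)-\ell(X')$.

Since $F_{ij}\le0$ at $X$ and $F_{ij}\ge-Ca_{ij}\log n$ at $X'$, the pairs in $S\times T$ contribute at most $C\log n\sum_{i\in S}m_i$.

For the remaining pairs, fix $i\in S$ and consider the concave function $\phi_i(x)=\sum_{j\notin T}F_{ij}(x,x_j)$. The completed sum $\phi_i(x)+\sum_{j\in T}F_{ij}(x,x_{0j})$ satisfies (A.3), and its gradient at $x_{0i}$ is $O(D\theta+D\epsilon t)=o(Dt)$. Let $\bar x$ be the point at distance $t$ from $x_{0i}$ on the segment to $x_i$. Removing the added terms gives
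$$\phi_i(\bar x)-\phi_i(x_{0i})\le-cDt^2+Cm_i.$$
If the right side is nonpositive, concavity gives the same bound at $x_i$. Otherwise $D\le Cm_i/t^2$, and we use $\phi_i(x_i)-\phi_i(x_{0i})\le-\phi_i(x_{0i})\le CD\log n$. In both cases,
$$\phi_i(x_i)-\phi_i(x_{0i})\le-cDt^2+Cm_it^{-2}\log n .$$
Also $|\phi_i(x'_i)-\phi_i(x_{0i})|\le C$. Now sum over $i\in S$ and use (A.10). Since $1/t$ is a bounded power of $\log n$,
$$\ell(X)-\ell(X')\le-\sqrt D\,|S|.$$

Fix $k$, $S$ and the rows outside $S$. Each row of $X$ in $S$ ranges over a ball of radius at most $n$, while the corresponding row of $X'$ ranges over a ball of radius $1/n$. Integrating, and then summing over $k$ and $S$, gives
$$\int_{\mathcal U_1}e^\ell\,dX\le C\sum_{s\ge1}\big(n^{2d+1}e^{-\sqrt D}\big)^s\int_{\mathcal U}e^\ell\,dX .$$
This proves (A.9). ∎

Let $\mathcal B=\{X:\|X-\mu\|_{2\to\infty}\le\epsilon\}$. This set contains $\mathcal B_0$, and $P(\mathcal B)\subset\mathcal P$. Let $\varphi_0=\varphi1_{\mathcal B_0}/\gamma(\mathcal B_0)$. By (2.1), $Q$ has density $\bar\varphi(P)=\int\varphi_0(X_Pg)\,dg$ with respect to $\pi$. Define
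$$\omega(P)=\int(\chi1_{\mathcal B})(X_Pg)\,dg,\qquad\xi(X)=\log\frac{\chi(X)\,\bar\varphi\{P(X)\}}{\varphi_0(X)}\quad(X\in\mathcal B_0).$$

**Lemma A.7** (Integration over the group).

*(a) We have $\omega\le1+o(1)$ uniformly. Also $\omega=1+o(1)$ uniformly over those $P$ that have a factor with $\|X-\mu\|_{2\to\infty}\le\epsilon^2$.*

*(b) We have $\xi\ge-o(1)$ uniformly on a set $\mathcal E$ with $\gamma_0(\mathcal E^c)\le e^{-c\log^2n}$. Moreover $\mathbb E_{\gamma_0}\xi=o(1)$.*

*Proof.* (a) Fix $X\in\mathcal B$. If $Xg\in\mathcal B$, then $g=e^B$ with $\|B\|\le C\epsilon$. On this ball the Haar density is $1+O(\epsilon)$, and the map $B\mapsto\Gamma z(Xe^B)$ has derivative $\Phi\{I+O(\epsilon)\}$. The map is therefore injective, and its Jacobian is $1+O(\epsilon)$ times that of $\Phi$. Changing variables gives $\omega\le1+O(\epsilon)$.

Suppose $\|X-\mu\|_{2\to\infty}\le\epsilon^2$. Then $Xe^B\in\mathcal B$ for all $\|B\|\le c\epsilon$, and $|\Gamma z(X)|\le C\epsilon^2\sqrt{nD}$. The image of this smaller ball thus contains a centered ball of radius $c\epsilon\sqrt{nD}$, which tends to infinity. This gives the lower bound.

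(b) Let $\mathcal M_B$ be block diagonal with blocks $L_i^{-1}B^TL_i$. For $B\in\mathfrak g$, these blocks have trace zero and norm $O(\|B\|)$. Let $\mathcal E$ be the set where
$$\max_i|z_i|\le\tfrac12\log n,\qquad|\Gamma z|\le\log n,\qquad|z^T\mathcal M_Bz|\le\|B\|\sqrt n\log n\ \text{ for all }B\in\mathfrak g.$$
Gaussian tail bounds and Bernstein's inequality, applied to a basis of $\mathfrak g$, give the probability estimate.

Let $X\in\mathcal E$ and $|\Phi B|\le2\log n$, so that $\|B\|\le C\log n/\sqrt{nD}$. Then $Xe^B\in\mathcal B_0$, and
$$z(Xe^B)=z+\Phi B+\mathcal M_Bz+O(\sqrt{nD}\,\|B\|^2)$$
in Euclidean norm. Since $|z|\le\sqrt n\log n$,
$$|z(Xe^B)|^2-|z|^2=|\Gamma z+\Phi B|^2-|\Gamma z|^2+O(\log^3n/\sqrt D).$$
Integrating over these $B$ gives $\bar\varphi\ge\{1-o(1)\}\varphi_0/\chi$, which is the first claim.

We have $\varphi_0/\chi\le e^{Cn\log n}$ and $\pi(\mathcal P)\le e^{Cn\log n}$. Hence
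$$\gamma_0(\xi<-t)\le Q(\bar\varphi\le e^{-t+Cn\log n})\le e^{-t+2Cn\log n}.$$
The negative part of $\xi$ therefore has second moment $O(n^2\log^2n)$. Applying the Cauchy–Schwarz inequality on $\mathcal E^c$ gives $\mathbb E_{\gamma_0}\xi\ge-o(1)$. In the other direction, $\mathbb E_{\gamma_0}e^\xi\le\int\bar\varphi\,\omega\,d\pi\le1+o(1)$, and Jensen's inequality finishes the proof. ∎

The last lemma compares a divergence with half the variance of a log-density ratio, an approximation studied by Dehaene (2019).

**Lemma A.8.** *Let $\gamma$ be standard Gaussian, and let $f\in C^2$ satisfy $-\eta_-I\preceq\nabla^2f\preceq\eta_+I$, where $\eta_-\ge0$ and $0\le\eta_+<1$. Then*
$$\frac{\operatorname{var}_\gamma f}{2(1+\eta_-)}\le\log\mathbb E_\gamma e^f-\mathbb E_\gamma f\le\frac{\operatorname{var}_\gamma f}{2(1-\eta_+)} .$$

*Proof.* Let $\beta$ be a standard Brownian motion. The formula of Boué and Dupuis (1998) holds whenever $f$ and $e^f$ are $\gamma$-integrable (Hariya and Watanabe, 2022). It states that
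$$\log\mathbb E_\gamma e^f=\sup_u\mathbb E\Big\{f\Big(\beta_1+\int_0^1u_t\,dt\Big)-\frac12\int_0^1|u_t|^2dt\Big\},$$
where $u$ ranges over square-integrable, progressively measurable processes. Put $v_t=\mathbb E\{\nabla f(\beta_1)\mid\beta_s,\,s\le t\}$. The Clark–Ocone formula gives $\mathbb E\int|v_t|^2dt=\operatorname{var}_\gamma f$.

Use Taylor's theorem and $|\int u_t\,dt|^2\le\int|u_t|^2dt$. The expectation in the supremum, minus $\mathbb E_\gamma f$, lies between
$$\mathbb E\int\Big(v_t^Tu_t-\frac{1+\eta_-}2|u_t|^2\Big)dt\quad\text{and}\quad\mathbb E\int\Big(v_t^Tu_t-\frac{1-\eta_+}2|u_t|^2\Big)dt .$$
Maximizing each expression over $u$ proves the lemma. ∎

## Appendix B. Proofs of the Main Results

We use three standard facts about a density $\nu\propto e^{-V}$ with $\nabla^2V\succeq cI$ (Bakry et al., 2014). It satisfies the Poincaré inequality with constant $1/c$. Its coordinates are sub-Gaussian about their means, with variance proxy $1/c$. It satisfies the transport inequality $W_2^2(\cdot,\nu)\le(2/c)\mathrm{KL}(\cdot\,\|\,\nu)$.

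### B.1 Proof of Theorem 3.1

*Step 1: a smooth extension of the log-weight.* Write $h_i=L_iz_i$. Let $R_{ij}(h_i,h_j)$ be $F_{ij}(\mu_i+h_i,\mu_j+h_j)$ minus its second-order Taylor polynomial at zero. Fix a smooth function $\sigma$ on $\mathbb R^d$ that equals one on the unit ball and vanishes outside the ball of radius two. Define
$$R(z)=\sum_{i\le j}\sigma(h_i/\epsilon)\sigma(h_j/\epsilon)R_{ij}(h_i,h_j),\qquad f(z)=\ell_1^Tz-\tfrac12z^T(\mathcal H-I)z+R(z).$$
On $\mathcal B$ we have $W=c_Ae^f$, where $c_A$ depends only on $A$.

For $k\le2$, the $k$th derivatives in $h$ of the $(i,j)$ summand of $R$ are at most $Ca_{ij}\min(|h_i|+|h_j|,\epsilon)^{3-k}$. By (A.1) and Lemma A.5(b), for all $z$,
$$\|\nabla^2f+K_0\|\le C\epsilon,\qquad|\nabla_{z_i}R|\le\frac{C\epsilon}D\sum_ja_{ij}(|z_i|+|z_j|).\tag{B.1}$$

Let $\nu$ be the probability measure proportional to $e^f\gamma$. By (B.1) and Lemma A.4, it is strongly log-concave with a constant parameter. Integration by parts shows that its mean $\bar z$ solves $\mathcal H\bar z=\ell_1+\mathbb E_\nu\nabla R$. Lemma A.5(a), Lemma A.5(d) and (B.1) give
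$$\|\bar z\|_\infty\le C\sqrt{\log n}+C\epsilon(1+\|\bar z\|_\infty).$$
Thus $\|\bar z\|_\infty\le C\sqrt{\log n}$. Sub-Gaussian concentration then gives $\nu(\mathcal B_0)=1-o(1)$.

*Step 2: identification with the exact posterior.* By (2.1), for measurable $\mathcal A\subset\mathcal P$,
$$c_A\,\mathbb E_\gamma\big[e^f1_{\mathcal B}1\{P(X)\in\mathcal A\}\big]=Z\int_{\mathcal A}\omega\,d\Pi .$$
Lemmas A.6 and A.7(a) give $\int|\omega-1|\,d\Pi=o(1)$. With $\nu_0=\nu(\cdot\mid\mathcal B_0)$, it follows that
$$Z=\{1+o(1)\}\,c_A\,\mathbb E_\gamma e^f,\qquad\|\nu_0\circ P^{-1}-\Pi\|_{\rm TV}=o(1).\tag{B.2}$$
Put $\Lambda=\log\mathbb E_\gamma e^f-\mathbb E_\gamma f$. Since $dQ/d\Pi=\bar\varphi Ze^{-\ell}$, we have, uniformly on $\mathcal B_0$,
$$\log\frac{dQ}{d\Pi}\{P(X)\}=\xi(X)+\Lambda-(f-\mathbb E_\gamma f)+o(1).\tag{B.3}$$

*Step 3: evaluation of $\Lambda$.* Put $b_*=\mathbb E_\gamma\nabla f$ and $r=f-b_*^Tz+\frac12z^TK_0z$. Then $\mathbb E_\gamma\nabla r=0$ and $\|\nabla^2r\|\le C\epsilon$. Let $S=(I+K_0)^{-1/2}-I$ and $y=(I+K_0)^{-1}b_*+Sz$. Completing the square gives
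$$\Lambda=\tfrac12b_*^T(I+K_0)^{-1}b_*+\tfrac12\{\operatorname{tr}K_0-\log\det(I+K_0)\}+\log\mathbb E_\gamma e^{r(z+y)}-\mathbb E_\gamma r(z).\tag{B.4}$$

By Lemma A.4, $\|S\|_*\le C$, so $\mathbb E_\gamma|y|^2\le C(1+|b_*|^2)$. Gaussian integration by parts gives $\mathbb E_\gamma(y^T\nabla r)=\operatorname{tr}(S\,\mathbb E_\gamma\nabla^2r)=O(\epsilon)$. Taylor's theorem then yields
$$|\mathbb E_\gamma r(z+y)-\mathbb E_\gamma r(z)|\le C\epsilon(1+|b_*|^2).$$
The gradient of $r(z+y)-r(z)$ is $(I+S)\{\nabla r(z+y)-\nabla r(z)\}+S\nabla r(z)$. The Poincaré inequality gives $\mathbb E_\gamma|S\nabla r|^2\le C\epsilon^2\|S\|_F^2$. A second application gives
$$\operatorname{var}_\gamma\{r(z+y)-r(z)\}\le C\epsilon^2(1+|b_*|^2).$$
Now apply Lemma A.8 to $z\mapsto r(z+y)$, with $\eta_\pm=C\epsilon$. The last two terms of (B.4) equal
$$\tfrac12\operatorname{var}_\gamma r+O\{\epsilon(1+|b_*|^2+\operatorname{var}_\gamma r)\}.\tag{B.5}$$

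It remains to compute $b_*$ and $\operatorname{var}_\gamma r$. Write $R=\frac16\ell_3[z,z,z]+R'$. The gradient in $h$ of the $(i,j)$ summand of $R'$ is at most $Ca_{ij}(|h_i|+|h_j|)^3/\epsilon$. If $|h_i|,|h_j|\le\epsilon$, this follows from Taylor's theorem. Otherwise it follows from the quadratic bound on each of the two gradients. Consequently,
$$\mathbb E_\gamma|\nabla R'|^2\le Cn/(D\epsilon)^2=o(1/\rho).$$
We have $b_*=b+\mathbb E_\gamma\nabla R'$. Up to an additive constant,
$$r=-\tfrac12z^TNz+\tfrac16\langle\ell_3,\mathrm{He}_3(z)\rangle+R'-z^T\mathbb E_\gamma\nabla R',$$
where $\mathrm{He}_3$ is the third Hermite tensor. Hermite orthogonality and the Poincaré inequality give
$$\operatorname{var}_\gamma r=\tfrac12\|N\|_F^2+\tfrac16\|\ell_3\|_F^2+o_{\mathbb P}(1/\rho).$$
Insert these expressions into (B.4) and (B.5), and use Lemma A.5. Replacing $(I+K_0)^{-1}$ by $\mathcal H^{-1}$ costs $O(\theta|b|^2)$. We obtain
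$$\Lambda=\mathcal V_n+o_{\mathbb P}(1/\rho).\tag{B.6}$$

*Step 4: the order of $\mathcal V_n$, and conclusion.* The upper bounds follow from Lemmas A.4 and A.5. The eigenvalue $1$ of $K_0$ gives $\mathcal V^{\rm dep}\ge d(d+1)(1-\log2)/4$, which proves the lower bound when $\rho>1/4$. When $\rho\le1/4$,
$$\big\langle T_i,(G_i^{1/2}x_{0i})^{\otimes3}\big\rangle=\frac1n\sum_jw_{ij}^2(1-2p_{ij})(x_{0i}^TJx_{0j})^3\ge\frac{\delta^3}2,$$
so $\mathcal V^{\rm skew}\ge c/\rho$.

By (B.1) and Lemma A.4, $-2I\preceq\nabla^2f\preceq(1-c)I$. Lemma A.8 gives $\operatorname{var}_\gamma f\le6\Lambda=O_{\mathbb P}(n)$. Since $\gamma(\mathcal B_0^c)\le e^{-c\log^2n}$, it follows that $\mathbb E_{\gamma_0}f-\mathbb E_\gamma f=o_{\mathbb P}(1)$. Take expectations in (B.3) under $\gamma_0$ and use Lemma A.7(b). This gives $\mathrm{KL}(Q\|\Pi)=\Lambda+o_{\mathbb P}(1)$, and (B.6) completes the proof. ∎

### B.2 Proof of Theorem 3.2

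By (B.6) and Step 4, $c/\rho\le\Lambda\le2\mathcal V_n$ w.h.p. Choose a constant $s\in(0,1)$ small enough that $(1+s)\nabla^2f\preceq(1-c')I$ for some $c'>0$. Lemma A.8 applied to $tf$, together with $\operatorname{var}_\gamma f\le6\Lambda$, gives
$$\log\mathbb E_\gamma e^{t(f-\mathbb E_\gamma f)}\le Ct^2\Lambda,\qquad0\le t\le1+s.\tag{B.7}$$

(a) Let $V=W/\mathbb E_{\gamma_0}W=d\nu_0/d\gamma_0$. Since $\nu(\mathcal B_0)$ and $\gamma(\mathcal B_0)$ tend to one, (B.2) gives $\mathbb E_{\gamma_0}W=\{1+o(1)\}Z$. By (B.7) and Jensen's inequality, $\mathbb E_{\gamma_0}V^{1+s}\le Ce^{C\Lambda}$.

For independent centered variables, $\mathbb E|\sum Y_k|^{1+s}\le2\sum\mathbb E|Y_k|^{1+s}$ (von Bahr and Esseen, 1965). The average $\bar V$ of the values $V_k=V(X^{(k)})$ therefore satisfies
$$\mathbb E\big(|\bar V-1|\ \big|\ A\big)\le Ce^{C\Lambda}M^{-s/(1+s)}.$$
This proves the claim about $\hat Z_M$. For any measurable set $\mathcal A$,
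$$\left|\frac{\sum_kV_k1_{\mathcal A}(X^{(k)})}{\sum_kV_k}-\frac1M\sum_kV_k1_{\mathcal A}(X^{(k)})\right|\le|\bar V-1| .$$
Given $A$, the first term has expectation equal to the probability that the selected draw lies in $\mathcal A$. The second has expectation $\nu_0(\mathcal A)$. The total variation claim now follows from (B.2).

(b) Let $\mathcal A=\{P:\log(dQ/d\Pi)\le\Lambda/3\}$. Then $\Pi(\mathcal A^c)\le e^{-\Lambda/3}\to0$. By (B.3), Lemma A.7(b) and Chernoff's bound applied to (B.7),
$$Q(\mathcal A)\le\gamma_0(\mathcal E^c)+\gamma_0(f-\mathbb E_\gamma f\ge\Lambda/2)\le e^{-c\log^2n}+2e^{-c/\rho}.$$
A rule that selects one of $M$ draws lands in $\mathcal A$ with probability at most $MQ(\mathcal A)$. This tends to zero if $c_0$ is small enough. ∎

### B.3 Proof of Corollary 3.3

We have $\mathrm{KL}(\gamma\|\nu)=\Lambda$. The transport inequality couples $z\sim\gamma$ and $z'\sim\nu$ so that $\mathbb E(|z-z'|^2\mid A)\le C\Lambda=O_{\mathbb P}(n/D)$. The corresponding matrices satisfy $\|X-X'\|_F^2\le C|z-z'|^2/D$. By (B.2), changing $X'$ on an event of probability $o(1)$ makes $P(X')$ have law exactly $\Pi$ given $A$. ∎

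### B.4 Proof of Theorem 4.1

Put $v=p_0(1-p_0)$. In this model,
$$w_{ij}=\frac1v,\quad G_i=\frac1{1-p_0},\quad u_{ij}=\sqrt v,\quad\Xi_{ij}=p_0,\quad T_i=\frac{1-2p_0}{\sqrt v},\quad K_0=\frac{\mathbf 1\mathbf 1^T}n .$$
These give $\mathcal V^{\rm dep}$ and $\mathcal V^{\rm skew}$. To find $b$, we first compare $\hat x$ with $\breve x$.

The residual $R=A-\breve x\breve x^T$ satisfies $R\breve x=0$ and $\|R\|\le C\sqrt n$. With powers taken entrywise, put $y_k=\breve x^{\,k}-p_0^{(k-1)/2}\breve x$. The function $t^k-p_0^{(k-1)/2}t$ vanishes at $t=\sqrt{p_0}$. Hence $|y_k|\le C\varrho^k|\breve x-x_0|$ for a constant $\varrho<1$, and $|\breve x-x_0|=O_{\mathbb P}(1)$. Now
$$\breve x_i\hat\ell_i'(\breve x_i)=\sum_j\frac{R_{ij}}{1-\breve x_i\breve x_j}=\sum_{k\ge0}\breve x_i^k(Ry_k)_i .$$
This vector has norm $O_{\mathbb P}(\sqrt n)$. The sum of its entries is $\sum_ky_k^TRy_k=O_{\mathbb P}(\sqrt n)$. By the mean value theorem, $\hat x_i-\breve x_i=\{1+o(1)\}(1-p_0)\hat\ell'_i(\breve x_i)/n$ uniformly in $i$. Therefore
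$$|\hat x-\breve x|=O_{\mathbb P}(n^{-1/2}),\qquad\mathbf 1^T(\hat x-\breve x)=o_{\mathbb P}(1).$$
Lemma A.3 and (A.2) give $\mu_i-\hat x_i=(1-2p_0)/(n\sqrt{p_0})+o(1/n)$. Consequently,
$$|\mu-\breve x|=O_{\mathbb P}(n^{-1/2}),\qquad\mathbf 1^T(\mu-\breve x)=\frac{1-2p_0}{\sqrt{p_0}}+o_{\mathbb P}(1).\tag{B.8}$$

By the definition of $b$,
$$\begin{aligned}\frac{b_i}{L_i}={}&\Big\{\hat\ell_i'(\mu_i)+\tfrac12L_i^2\,\partial_{x_i}^3\ell(\mu)\Big\}+\partial_1F_{ii}(\mu_i,\mu_i)\\&+\sum_j\{\partial_1F_{ij}(\mu_i,\mu_j)-\partial_1F_{ij}(\mu_i,\breve x_j)\}+\tfrac12\sum_{j\ne i}L_j^2\,\partial_1\partial_2^2F_{ij}(\mu_i,\mu_j).\end{aligned}$$
We evaluate the four terms up to error vectors of norm $o_{\mathbb P}(\sqrt n)$.

1. The term in braces is $o(1)$, by the last claim of Lemma A.3.
2. The second term is $\sqrt{p_0}\,(A_{ii}-p_0)/v+o(1)$.
3. The third term is a matrix applied to $\mu-\breve x$. By (A.1) and (A.2), that matrix is within $O(n\theta)$ of $-\mathbf 1\mathbf 1^T/(1-p_0)$ in spectral norm. By (B.8), the term equals $-(1-2p_0)/\{(1-p_0)\sqrt{p_0}\}$.
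4. At the truth, $\mathbb E\partial_1\partial_2^2F_{ij}=-2\sqrt{p_0}/(1-p_0)^2$. Since $L_j^2=\{1+o(1)\}(1-p_0)/n$, the fourth term equals $-\sqrt{p_0}/(1-p_0)$.

The third and fourth terms sum to $-1/\sqrt{p_0}$. Thus $b$ is within $o_{\mathbb P}(1)$, in Euclidean norm, of the vector with entries $(A_{ii}-1)/\sqrt{nv}$. By the law of large numbers,
$$|b|^2\xrightarrow{\mathbb P}\frac1{p_0},\qquad\frac{(\mathbf 1^Tb)^2}n\xrightarrow{\mathbb P}\frac{1-p_0}{p_0}.$$
Since $\mathcal H^{-1}=I-\mathbf 1\mathbf 1^T/(2n)+O(\theta)$ in spectral norm, $\mathcal V^{\rm mean}\to(1+p_0)/(4p_0)$ in probability. Adding the three parts and applying Theorem 3.1 gives the stated limit. ∎

## References

Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability*, 44:2479–2506.

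Boué, M. and Dupuis, P. (1998). A variational representation for certain functionals of Brownian motion. *Annals of Probability*, 26:1641–1659.

Cape, J., Tang, M. and Priebe, C. E. (2019). Signal-plus-noise matrix models: eigenvector deviations and fluctuations. *Biometrika*, 106:243–250.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Annals of Applied Probability*, 28:1099–1135.

Dehaene, G. P. (2019). A deterministic and computable Bernstein–von Mises theorem. arXiv:1904.02505.

Faddeev, L. D. and Popov, V. N. (1967). Feynman diagrams for the Yang–Mills field. *Physics Letters B*, 25:29–30.

Hariya, Y. and Watanabe, S. (2022). The Boué–Dupuis formula and the exponential hypercontractivity in the Gaussian space. *Electronic Communications in Probability*, 27.

Katsevich, A. and Katsevich, A. (2026). High-dimensional Laplace asymptotics up to the concentration threshold. arXiv:2602.23151.

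Katsevich, A. and Rigollet, P. (2024). On the approximation accuracy of Gaussian variational inference. *Annals of Statistics*, 52:1384–1409.

Lacker, D., Mukherjee, S. and Yeung, L. C. (2024). Mean field approximations via log-concavity. *International Mathematics Research Notices*.

Lee, M. J. and Xie, F. (2026). Estimating contextual networks via Fisher-scoring surrogate likelihood. arXiv:2611.26886.

Li, Z. and Smith, A. (2026). Accurate and efficient MCMC for latent position models. arXiv:2605.30134.

Rubin, D. B. (1987). Comment on "The calculation of posterior distributions by data augmentation". *Journal of the American Statistical Association*, 82:543–546.

Rubin-Delanchy, P., Cape, J., Tang, M. and Priebe, C. E. (2022). A statistical interpretation of spectral embedding: the generalised random dot product graph. *Journal of the Royal Statistical Society, Series B*, 84:1446–1473.

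Shun, Z. and McCullagh, P. (1995). Laplace approximation of high dimensional integrals. *Journal of the Royal Statistical Society, Series B*, 57:749–760.

Thouless, D. J., Anderson, P. W. and Palmer, R. G. (1977). Solution of 'Solvable model of a spin glass'. *Philosophical Magazine*, 35:593–601.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics*, 36:299–303.

Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics*, 23:339–362.

Wu, D. and Xie, F. (2022). Statistical inference of random graphs with a surrogate likelihood function. arXiv:2207.01702.

Wu, D. and Xie, F. (2025). SANVI: A fast spectral-assisted network variational inference method with an extended surrogate likelihood function. arXiv:2509.00562.

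Xie, F. and Xu, Y. (2020). Optimal Bayesian estimation for random dot product graphs. *Biometrika*, 107:875–889.

Xie, F. and Xu, Y. (2023). Efficient estimation for random dot product graphs via a one-step procedure. *Journal of the American Statistical Association*, 118:651–664.

Zhong, C., Mukherjee, S. and Sen, B. (2025). Variational inference for latent variable models in high dimensions. arXiv:2506.01893.
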